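# Non-Parametric Estimators for Functionals and Losses Which Are Chosen Afterwards

Claude

*Autonomous unpublished manuscript*

We consider a density estimate which is published first, and whose users then decide, by inspecting it, which functionals to compute from it or by which loss to judge it. Can an estimator with the minimax rate withstand such selection? We show that it can, up to logarithmic factors. Suppose that the densities have a common upper bound, that the model is totally bounded in $L_1$, and that a sequence of selection rules is given. There is then a randomized estimator which keeps the integrated squared risk of any given estimator based on half of the sample, up to a small fraction of its maximum, and whose plug-in error at the unit-norm linear functional selected by any one rule is $O_P(n^{-1/2}\log n)$. No continuity or entropy condition is imposed on the rules. If the model is also convex and bounded away from zero, the error in any selected seminorm is, in probability, within a factor $O(\log^2 n)$ of the minimax risk for that seminorm. The estimator depends on the rules. The proof rests on a Bayesian result: for every prior on uniformly bounded densities, the sample can be coarsened so that the posterior is sub-Gaussian at scale $n^{-1/2}\log n$ in all directions, outside an event of small probability.

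*AMS subject classifications.* Primary 62G07; 62C20; 62B10.

*Key words and phrases.* Plug-in property, selection bias, minimax estimation, adaptive data analysis.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with density $p\in\mathcal P$. A statistician publishes an estimate $\hat p$, and a reader who wants $\int hp$ computes $\int h\hat p$. Bickel and Ritov (2003) asked whether $\hat p$ can converge at the minimax rate while these plug-in values converge at the rate $n^{-1/2}$. They showed that it can when $h$ ranges over a suitable Donsker class, and that, in the white noise model, it cannot when $h$ ranges over the unit ball of $L_2$. Nickl (2007) and Giné and Nickl (2008), among others, established the property for familiar estimators and for further classes. In this theory the class is small and is named in advance.

A reader, however, often has no $h$ in mind before seeing $\hat p$. She notices a bump and asks for its mass, or finds the decision which is best under $\hat p$ and asks for its value. Thus $h=H(\hat p)$ for some rule $H$, and the range of $H$ may be the whole unit ball. Uniformity over that range is unattainable. Splitting the sample does not solve the problem either, because the object she inspects is also the object which supplies the answer.

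The Bayesian discussion in the preprint of Bickel and Ritov suggests a way forward. There the task is drawn independently of the parameter. We move this independence one step back: the user's *rule* is unrelated to $p$, while the task it produces may depend on the estimate in any manner.

Here is what this makes possible. Let $\mathcal P$ be uniformly bounded and totally bounded in $L_1$, and let $H_1,H_2,\dots$ be any rules with values in the unit ball of $L_2$. We find an estimator which inherits the integrated squared risk of a given pilot and which, under every $p\in\mathcal P$, satisfies with probability $0.99$

$$\Big|\int H_j(\hat p)\,(\hat p-p)\Big|\le C\log n\,\sqrt{\frac{\log (j+1)}{n}}\qquad\text{for all } j. \tag{1.1}$$

One pays for the number of rules, but not for the complexity of the functions they select. The loss may be selected as well. Suppose that $\mathcal P$ is also convex and bounded below, and that the $j$th rule picks a seminorm $N=N_j(\hat p)$. Then

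$$N(\hat p-p)\le C\log n\,\big(\log n+\sqrt{\log j}\,\big)\,R_n(N), \tag{1.2}$$

where $R_n(N)$ is the minimax risk of a statistician who was told $N$ beforehand. The constants depend only on the bounds on the densities. The rate in (1.1) is optimal apart from the factor $\log n$. We do not know whether this factor can be removed, and we make no claim of efficiency.

The closest earlier work is in adaptive data analysis. Hébert-Johnson et al. (2018) and Dwork et al. (2021) correct a predictor repeatedly until it passes tests which may depend on the predictor itself. Up to logarithms, such corrections give errors of order $n^{-1/4}$ with fresh data at each step, and $n^{-1/3}$ with differential privacy (Bassily et al., 2016). Lyu and Talwar (2024) show that the latter order is unavoidable against an analyst who knows $p$, for procedures which must also be accurate on the sample. The bounds of Russo and Zou (2020) involve the information which the selected function carries about the data, and here that can be a power of $n$.

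Elder (2016a) asked whether the nonadaptive rate returns when the analyst and the statistician share a prior. He showed that the posterior mean and a large family of its perturbations fail, and he obtained a positive answer for Dirichlet priors (Elder, 2016b). Nissim, Stemmer and Tsfadia (2023) found a computational obstruction. Our Theorem 3.1 gives the nonadaptive rate, within a factor $\log n$, for every prior on uniformly bounded densities. It does so by one publication, without interaction. We do not treat unbounded densities or computational cost.

The plan is as follows. Section 2 shows how two standard estimators fail. Section 3 contains the Bayesian theorem. In Section 4 we remove the prior, prove (1.1), (1.2) and a lower bound, and give examples. These are existence results, and Section 5 gives explicit procedures for two special cases.

## 2. Histograms and posterior means

Let $p\equiv1$ on $[0,1]$ and let $\hat p$ be the histogram with $K$ equal cells, $2\le K\le n$. A user asks for the probability of $A=\{\hat p>1\}$. Her error is

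$$\int_A(\hat p-p)=\tfrac12\int|\hat p-p|,$$

which is of order $(K/n)^{1/2}$. One question about one set has exposed the entire nonparametric error.

One might expect a Bayesian to be immune, since a posterior mean remains a posterior mean after selection. But the posterior *variance* of the selected functional can be large. The following example is essentially Elder's (2016a).

Give $\mathbb F_2^{n+1}\times\mathbb F_2$ the uniform measure, and put $\chi_z(u,v)=(-1)^{v+z\cdot u}$. Let $p=1+\chi_z$, with $z$ uniform on $\mathbb F_2^{n+1}$. Each observation is one linear equation for $z$. With probability more than $1/2$ the $n$ equations have exactly two solutions $z',z''$, and the posterior mean is $1+(\chi_{z'}+\chi_{z''})/2$. A user who picks a character $\chi_z$ with the largest estimated coefficient is told $1/2$, while the truth is $0$ or $1$.

These densities are bounded by 2, so Theorem 3.1 will give another estimator whose error under every rule is $O_P(n^{-1/2}\log n)$. That estimator conditions on less than the whole sample.

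## 3. Feasibility of plug-in after selection

### 3.1. Rules

Densities are taken with respect to a $\sigma$-finite measure $\mu$ on a standard Borel space, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mu)$. We write $K$ for Kullback–Leibler divergence and $I$ for mutual information. From now on $C$ denotes a numerical constant.

If $f,g$ are densities bounded by $B$, then $\|f-g\|^2\le2B$ and

$$\|f-g\|^2\le 2B\,K(f,g), \tag{3.1}$$

because $x\log x$ has second derivative at least $1/B$ on $(0,B]$. If $g\ge b>0$, the $\chi^2$ bound gives

$$K(f,g)\le\|f-g\|^2/b. \tag{3.2}$$

For a nonempty bounded $\mathcal H\subset L_2$ and the isonormal Gaussian process $W$, put

$$\|f\|_{\mathcal H}=\sup_{h\in\mathcal H}|\langle h,f\rangle|,\qquad r(\mathcal H)=\sup_{h\in\mathcal H}\|h\|,\qquad w(\mathcal H)=E\sup_{h\in\mathcal H}|W(h)|,$$

the last supremum being over a countable dense subset. For a seminorm $N$ on the linear span of $\mathcal P$, put

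$$R_n(N)=\inf_T\sup_{p\in\mathcal P}E_pN(T-p),$$

where $T$ ranges over estimators based on $n$ observations.

**Definition 3.1.** *A* rule *assigns to each published density $q$ a bounded class $\mathcal H(q,\omega)\subset L_2$, or a seminorm $N(q,\omega)$. Here $\omega$ is the user's own randomization, which has a given law and is independent of everything else.*

We assume that the quantities in our bounds are measurable in $\omega$, and we suppress $\omega$ in the notation. Nothing is assumed about the dependence on $q$. The estimators of Sections 3 and 4 take finitely many values.

No nonparametric estimator can serve all rules at all $p$, since the rule $H(q)=(q-p)/\|q-p\|$ has plug-in error $\|\hat p-p\|$. We shall see that one can serve all rules under a given prior, or all $p$ for a given sequence of rules.

### 3.2. The Bayesian problem

**Definition 3.2.** *A subprobability measure $\nu$ on densities is* $\sigma$-concentrated at $q$ *if*

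$$\int e^{\langle h,p-q\rangle}\,d\nu(p)\le2e^{\sigma^2\|h\|^2/2}\qquad\text{for all }h\in L_2 .$$

**Theorem 3.1.** *Let $p$ have an arbitrary prior on the densities bounded by $B$, and let $X_1,\dots,X_m$ be a sample from $p$. For $0<\delta\le1/2$ put*

$$L=\lceil\log(m/\delta)\rceil,\qquad \sigma^2=24BL^2/m.$$

*There is a randomized statistic $S$ with finitely many values, and an event $\mathcal E$ determined by $(p,S)$ with $P(\mathcal E)\ge1-\delta$, such that for every value $s$ the measure $P(p\in\cdot\,,\ \mathcal E\mid S=s)$ is $\sigma$-concentrated at $E(p\mid S=s)$.*

The proof uses a measure of how far a prior is from being concentrated. Let $p\sim\nu$ have mean $\bar p$. For a finite-valued $U$ jointly distributed with $p$, and $\beta>0$, put

$$G(U)=E\|E(p\mid U)-\bar p\|^2,\qquad \Gamma_\beta(\nu)=\sup_U\{\beta G(U)-I(p;U)\}.$$

This is a rate distortion, or information bottleneck, functional (Tishby, Pereira and Bialek, 1999). Clearly $0\le\Gamma_\beta\le\beta B$. As a supremum of affine functions, $\Gamma_\beta$ is convex in $\beta$.

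Someone who knew $p$ could make $\Gamma_\beta$ negligible by announcing a nearly optimal $U$. The first lemma shows that most of this effect can be had from data. We write $\nu_S$ for the posterior given $S$.

**Lemma 3.1.** *Let $\nu$ be a prior on densities bounded by $B$, and define $\beta'$ by $1/\beta'=1/\beta+2B/k$. For every $\eta>0$ there is a finite-valued randomized statistic $S$ of $k$ observations such that*

$$E\,\Gamma_\beta(\nu_S)\le\Gamma_\beta(\nu)-\Gamma_{\beta'}(\nu)+\eta.$$

*Proof.* First, every finite-valued $S$ satisfies

$$\beta G(S)-I(p;S)+E\,\Gamma_\beta(\nu_S)\le\Gamma_\beta(\nu). \tag{3.3}$$

Indeed, given $S=s$, draw a variable $V$ which is nearly optimal for $\nu_s$. Both $G(S,V)$ and $I(p;S,V)$ split into a term for $S$ and the mean of the conditional term for $V$. For $G$ this is the orthogonality of martingale differences, and for $I$ it is the chain rule.

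Now choose $U$ with $\beta'G(U)-I(p;U)\ge\Gamma_{\beta'}(\nu)-\eta$. Let $\mathbf X=(X_1,\dots,X_k)$ be independent of $U$ given $p$. Draw $S$ from the conditional law of $U$ given $\mathbf X$, using independent randomization. Then $S$ is a statistic, and $(\mathbf X,S)$ has the law of $(\mathbf X,U)$. With $J=I(\mathbf X;S\mid p)$,

$$I(p;S)+J=I(\mathbf X;S)=I(\mathbf X;U)\le I(p;U). \tag{3.4}$$

Put $f_s=E(p\mid U=s)$ and $g_s=E(p\mid S=s)$. Given $S=s$, each $X_i$ has density $f_s$, whereas a new observation $X'$ from $p$ has density $g_s$. Moreover, $I(X_i;S\mid p)$ is the divergence of the law of $(p,S,X_i)$ from that of $(p,S,X')$. Dropping the coordinate $p$ shows that it is at least $EK(f_S,g_S)$. Since the $X_i$ are independent given $p$, (3.1) yields

$$J\ge\sum_{i=1}^k I(X_i;S\mid p)\ge\frac{k}{2B}\,E\|f_S-g_S\|^2 .$$

This step is the individual-sample information bound of Bu, Zou and Veeravalli (2020).

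We have $G(U)=E\|f_S-\bar p\|^2$ and $G(S)=E\|g_S-\bar p\|^2$. The triangle and Cauchy–Schwarz inequalities therefore give

$$G(U)\le\Big(G(S)^{1/2}+(2BJ/k)^{1/2}\Big)^2\le\Big(\frac1\beta+\frac{2B}k\Big)\big(\beta G(S)+J\big).$$

Together with (3.4), this shows that

$$\beta G(S)-I(p;S)\ge\beta'G(U)-I(p;U)\ge\Gamma_{\beta'}(\nu)-\eta.$$

Now apply (3.3). ∎

Note that $J$, which measures the overfitting of $S$, has cancelled. It need not be small.

The second lemma uses the optimality property of log-optimal portfolios (Bell and Cover, 1980).

**Lemma 3.2.** *Let $\nu$ be a prior on densities bounded by $B$. There is a set $A$ with $\nu(A^c)\le6\Gamma_\beta(\nu)$ such that the restriction of $\nu$ to $A$ is $(2\beta)^{-1/2}$-concentrated at $\bar p$.*

*Proof.* Put

$$e_h(p)=\exp\{\langle h,p-\bar p\rangle-\|h\|^2/(4\beta)\}\le e^{2\beta B}.$$

Consider a finite mixture $Z=\sum_i\pi_ie_{h_i}$, and define $U$ by $P(U=i\mid p)=\pi_ie_{h_i}(p)/Z(p)$. Then

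$$E\log Z=E\log e_{h_U}(p)-E\log\frac{P(U\mid p)}{\pi_U}\le\beta G(U)-I(p;U)\le\Gamma_\beta(\nu). \tag{3.5}$$

We bounded the first expectation by conditioning on $U$ and maximizing over $h_U$. The second equals $I(p;U)$ plus the divergence of the law of $U$ from $\pi$.

Let $\mathcal K$ be the closed convex hull of the $e_h$ in $L_2(\nu)$. It contains $e_0=1$. The bound (3.5) extends to $\mathcal K$: pass to the limit in the mixtures $(1-t)Z+t$, and then let $t\downarrow0$.

The set $\mathcal K$ is weakly compact. The map $Z\mapsto E\log Z$ is concave and, by Fatou's lemma, upper semicontinuous. It therefore has a maximizer $Z$, which is positive a.s. because $E\log Z\ge0$. Optimality gives $E\log(1-t+te_h/Z)\le0$. Dividing by $t\downarrow0$ and using Fatou's lemma again, we get

$$E(e_h/Z)\le1\qquad\text{for all }h.$$

Take $A=\{Z\le2\}$, so that $E(1_Ae_h)\le2$. The case $h=0$ and (3.5) give $E(\log Z+1/Z-1)\le\Gamma_\beta(\nu)$. The integrand is nonnegative, and it exceeds $\log2-1/2>1/6$ outside $A$. ∎

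*Proof of Theorem 3.1.* Put $\beta=1/(2\sigma^2)=m/(48BL^2)$. By Lemma 3.2 it suffices to find $S$ with $E\,\Gamma_\beta(\nu_S)\le\delta/6$.

By (3.1), $G(U)\le2B\,I(X';U)\le2B\,I(p;U)$ for every $U$, where $X'$ is a new observation. If $L>m$, then $\beta<1/(2B)$, so $\Gamma_\beta=0$ and a constant $S$ will do.

Otherwise form $L$ disjoint blocks of $k=\lfloor m/L\rfloor\ge m/(2L)$ observations, and put $\beta_j=\beta(2-j/L)$ for $0\le j\le L$. At stage $j\ge1$, apply Lemma 3.1 to the posterior given $S_1,\dots,S_{j-1}$, with the $j$th block, the parameter $\beta_j$, and $\eta=\delta/16$. Call the resulting statistic $S_j$. We have

$$\beta_j-\beta_j'\le\frac{2B\beta_j^2}{k}\le\frac{\beta}{3L}=\frac{\beta_{j-1}-\beta_j}{3}.$$

Hence, for every prior, convexity gives

$$\Gamma_{\beta_j}-\Gamma_{\beta_j'}\le\tfrac13\big(\Gamma_{\beta_{j-1}}-\Gamma_{\beta_j}\big)\le\tfrac13\Gamma_{\beta_{j-1}} .$$

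Thus $\gamma_j=E\,\Gamma_{\beta_j}(\nu_{S_1,\dots,S_j})$ satisfies $\gamma_j\le\gamma_{j-1}/3+\eta$. Also $\gamma_0\le2\beta B\le m/24$. It follows that

$$\gamma_L\le3^{-L}m/24+2\eta\le\delta/6 .$$

Take $S=(S_1,\dots,S_L)$. ∎

### 3.3. Consequences of concentration

**Lemma 3.3.** *If $\nu$ is $\sigma$-concentrated at $q$ and $0<a\le1/2$, then for every bounded class $\mathcal H$,*

$$\nu\Big(\|p-q\|_{\mathcal H}>C\sigma\big\{w(\mathcal H)+r(\mathcal H)\sqrt{\log(1/a)}\big\}\Big)\le a .$$

*Proof.* We use the following form of the majorizing measure theorem (Talagrand, 1987, combined with the tail bound of Dirksen, 2015, Theorem 3.2). If a random element $\xi$ of a separable Hilbert space satisfies $P(|\langle h,\xi\rangle|>x\|h\|)\le4e^{-x^2/2}$ for all $h$ and $x>0$, then

$$\|\xi\|_{\mathcal H}\le C\{w(\mathcal H)+r(\mathcal H)\sqrt{\log(1/a)}\}$$

with probability at least $1-a$. Place the missing mass of $\nu$ at $q$. By Chernoff's bound, $\xi=(p-q)/\sigma$ satisfies the hypothesis. ∎

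The next lemma shows that, on a convex model, concentration alone is nearly as good as an estimator designed for the loss.

**Lemma 3.4.** *Let $\mathcal P$ be convex, with $0<b\le p\le B$ for all $p\in\mathcal P$. Let $\nu$ be finitely supported on $\mathcal P$ and $\sigma$-concentrated at $q\in\mathcal P$. Then for every seminorm $N$, every $n$, and $0<a\le1/2$,*

$$\nu\Big(N(p-q)>C\big(1+\sigma\sqrt{n/b}\,\big)\big\{\log(2nB/b)+\sqrt{\log(1/a)}\big\}R_n(N)\Big)\le a .$$

*Proof.* Write $R=R_n(N)$, which we may assume finite. If $f,g\in\mathcal P$ and $\|f-g\|^2\le b/(2n)$, then by (3.2) and Pinsker's inequality the laws of the two samples are within $1/2$ in total variation. The two-point bound gives $N(f-g)\le4R$. Applying this to a point on the segment from $g$ to $f$, we obtain for all $f,g\in\mathcal P$

$$N(f-g)\le4R\max\{1,\sqrt{2n/b}\,\|f-g\|\}. \tag{3.6}$$

Suppose that $A=\{p:N(p-q)>t\}$ has $\nu(A)>a$. We shall bound $t$. Let $p$ have law $\nu(\cdot\cap A)/\nu(A)$, and put

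$$d=\log(2/a),\qquad\lambda=1+2\sigma\sqrt{n/b},\qquad p_0=q+(p-q)/\lambda .$$

Recursively, let $\mathbf X_i$ be a sample of size $n$ from the random density $p_i$, and put $p_{i+1}=E(p_i\mid\mathbf X_i)$. All the $p_i$ lie in a fixed polytope contained in $\mathcal P$. For every $i$ and $h$,

$$\log Ee^{\langle h,p_i-q\rangle}\le d+\frac{b\|h\|^2}{8n}. \tag{3.7}$$

For $i=0$ this follows from concentration, and for larger $i$ from Jensen's inequality.

Let $D$ be the divergence of the posterior of $p_i$ given $\mathbf X_i$ from its prior. The variational inequality for divergence and (3.7) give

$$\langle h,p_{i+1}-q\rangle\le D+d+b\|h\|^2/(8n)\qquad\text{for all }h.$$

Optimizing over $h$ gives $(2n/b)\|p_{i+1}-q\|^2\le D+d$. Put $v_i=(n/b)E\|p_i-q\|^2$. By (3.2),

$$ED=I(p_i;\mathbf X_i)\le nEK(p_i,q)\le v_i .$$

Therefore $v_{i+1}\le(v_i+d)/2$. Since $v_0\le2nB/b$, we have $v_k\le1+d$ for $k=\lceil\log_2(2nB/b)\rceil$.

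For any estimator $T=T(\mathbf X_i)$, Jensen's inequality gives $EN(p_{i+1}-T)\le EN(p_i-T)$. Hence $EN(p_i-p_{i+1})\le2R$. Summing over $i<k$ and applying (3.6) to $p_k-q$, we get

$$t/\lambda\le EN(p_0-q)\le2kR+4R\big(1+\sqrt{2+2d}\,\big).$$

This proves the lemma when $R>0$. When $R=0$ it follows from (3.6). ∎

Given $S$ and $\omega$, the class chosen by a rule is fixed. Theorem 3.1 and Lemma 3.3 thus give the following.

**Corollary 3.1.** *In the setting of Theorem 3.1 let $\hat p=E(p\mid S)$. For every rule, the selected class $\mathcal H=\mathcal H(\hat p)$ satisfies*

$$\|\hat p-p\|_{\mathcal H}\le C\sigma\{w(\mathcal H)+r(\mathcal H)\sqrt{\log(1/\delta)}\}$$

*with probability at least $1-2\delta$ under the prior. The estimator does not depend on the rule.*

## 4. Minimaxity and plug-in after selection

### 4.1. Main results

We now dispense with the prior. We use the following assumptions.

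**A1:** The densities in $\mathcal P$ are bounded by $B$, and $\mathcal P$ is totally bounded in $L_1(\mu)$.

**A2:** For some $1\le m<n$, a pilot $\tilde p$ with values in $L_2$ is computed from $n-m$ of the observations. Its risk $\rho(p)=E_p\|\tilde p-p\|^2$ has supremum $\bar\rho\in(0,\infty)$ over $\mathcal P$.

**A3:** $\mathcal P$ is convex, and its members are bounded below by $b>0$.

**Theorem 4.1.** *Assume **A1** and **A2**. Let $\mathcal H_1,\mathcal H_2,\dots$ be rules selecting classes, and $N_1,N_2,\dots$ rules selecting seminorms. For $0<\alpha\le1/2$ put*

$$\varepsilon=\sqrt{B/m}\,\log(m/\alpha).$$

*There is a randomized estimator $\hat p$, with finitely many values in the convex hull of $\mathcal P$, such that the following hold for every $p\in\mathcal P$.*

*(i) $E_p\|\hat p-p\|^2\le\rho(p)+\alpha\bar\rho$.*

*(ii) With probability at least $1-\alpha$, simultaneously for all $j$ and with $\mathcal H=\mathcal H_j(\hat p)$,*

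$$\|\hat p-p\|_{\mathcal H}\le C\varepsilon\big\{w(\mathcal H)+r(\mathcal H)\sqrt{\log(j/\alpha)}\big\}.$$

*(iii) If **A3** holds too, then on the same event, for all $j$ and with $N=N_j(\hat p)$,*

$$N(\hat p-p)\le C\varepsilon\sqrt{n/b}\,\big\{\log(2nB/b)+\sqrt{\log(j/\alpha)}\big\}R_n(N).$$

Taking $m=\lfloor n/2\rfloor$ and $\alpha=0.01$ gives (1.1) and (1.2).

*Proof.* We first treat a finite subset of the model by a minimax argument, and then pass to the whole model.

Since $\|f-g\|^2\le B\|f-g\|_1$ on $\mathcal P$, the closed convex hull $\mathcal C$ of $\mathcal P$ in $L_2$ is compact. Its squared diameter is at most $2B$. Project $\tilde p$ on $\mathcal C$, which does not increase its error, and round the result to a sufficiently fine finite net of $\mathcal C$. This gives a finite-valued estimator $S_0$ with

$$\rho_0(p):=E_p\|S_0-p\|^2\le\rho(p)+\alpha\bar\rho/4\le2\bar\rho\qquad\text{for all }p\in\mathcal P.$$

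Put $a=\alpha^2/24$, and let $\sigma$ be as in Theorem 3.1 with $\delta=a$. Then $\sigma\le C\varepsilon$, and under **A3** also $\sigma\sqrt{n/b}\ge1$.

Say that $q$ *fails at* $p$ if, for some $j$, the error over $\mathcal H_j(q)$ exceeds the threshold of Lemma 3.3 at level $a/(4j^2)$. Under **A3**, count it also as a failure if the error in $N_j(q)$ exceeds the threshold of Lemma 3.4 at that level. These thresholds are bounded by expressions of the form displayed in (ii) and (iii), and the levels sum to less than $a$. Let $F(p,q)$ be the probability of failure over $\omega$.

Fix a finite $\mathcal P_0\subset\mathcal P$ and consider the loss

$$\ell(p,q)=F(p,q)+\frac{\alpha}{4\bar\rho}\big\{\|q-p\|^2-\rho_0(p)\big\}.$$

Take any prior on $\mathcal P_0$. Apply Theorem 3.1, with the remaining $m$ observations, to each posterior given $S_0$, and publish $q=E(p\mid S_0,S)$. Conditioning on $(S_0,S,\omega)$ and using Lemmas 3.3 and 3.4, we get $EF(p,q)\le2a$. Since $q$ is a conditional expectation, $E\|q-p\|^2\le E\|S_0-p\|^2=E\rho_0(p)$. Thus every prior on $\mathcal P_0$ admits a procedure with Bayes risk at most $2a$.

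Consider the randomized estimators with finitely many values in the convex hull of $\mathcal P_0$. Their risk vectors form a convex subset of $\mathbb R^{\mathcal P_0}$. If this set missed the orthant $\{x:\max_px_p<3a\}$, a separating hyperplane would give a prior under which all Bayes risks are at least $3a$. So one such estimator $\hat p$ has $E_p\ell(p,\hat p)<3a$ for all $p\in\mathcal P_0$. Using $\rho_0\le2\bar\rho$ for the first inequality and $F\ge0$ for the second, we find that on $\mathcal P_0$

$$E_pF(p,\hat p)\le3a+\frac\alpha2\le\frac{3\alpha}4,\qquad E_p\|\hat p-p\|^2\le\rho_0(p)+\frac{\alpha\bar\rho}2. \tag{4.1}$$

Finally, let $\mathcal P_0$ be an $\eta$-net of $\mathcal P$ in $L_1$. For $p\in\mathcal P$ choose $p_0\in\mathcal P_0$ within $\eta$ of it. The laws of the two samples are within $n\eta$ in total variation, and $\|p-p_0\|\le\sqrt{B\eta}$. The quadratic risks at $p$ and $p_0$ of any $\mathcal C$-valued estimator therefore differ by at most $2Bn\eta+3B\sqrt\eta$. Apply this to $\hat p$ and to $S_0$. For $\eta$ small enough, (4.1) gives (i).

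If also $n\eta\le\alpha/4$, then with $P_p$-probability at least $1-\alpha$ the estimate does not fail at $p_0$. For $B\eta\le\varepsilon^2$ we have $\|p-p_0\|_{\mathcal H}\le\varepsilon r(\mathcal H)$ for every class. Under **A3**, for $B\eta\le b/(2n)$, (3.6) gives $N(p-p_0)\le4R_n(N)$ for every seminorm. The triangle inequality now gives (ii) and (iii). ∎

The dependence on $j$ in (ii) is necessary. For an integer $s\ge1$, let $\mathcal P_s$ consist of the densities on $[0,1]$ with $1/2\le p\le2$ and $\|p^{(s)}\|\le1$.

**Proposition 4.1.** *There is $c>0$, depending only on $s$, with the following property. For $8\le k\le n^{1/(2s+1)}$ there are $2^k$ rules $H_j$, each selecting one function of norm at most 1, such that every estimator satisfies*

$$\max_j\sup_{p\in\mathcal P_s}P_p\Big(|\langle H_j(\hat p),\hat p-p\rangle|\ge c\sqrt{k/n}\Big)\ge c .$$

*Proof.* Let $p_j$ run through the $2^k$ functions $1+c_0n^{-1/2}\sum_{i=1}^k\pm\cos(2\pi ix)$. For small $c_0$ they belong to $\mathcal P_s$. Put $H_j(q)=(q-p_j)/\|q-p_j\|$, with $H_j(p_j)=0$. Under $p_j$ the error of the $j$th rule is $\|\hat p-p_j\|$.

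By (3.2), the divergences between the laws of the samples are at most $4c_0^2k$. The Varshamov–Gilbert bound gives more than $2^{k/8}$ of the $p_j$ at mutual distance at least $(c_0/2)\sqrt{k/n}$. For small $c_0$ the claim follows from the standard bound for many hypotheses (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5). ∎

### 4.2. Examples

Unless stated otherwise, we assume **A1** and **A2**, $\mu$ is a probability measure, $m=\lfloor n/2\rfloor$, and $\alpha$ is fixed.

*Selected sets and decisions.* Let a rule select any measurable set, such as a cluster of $\hat p$. Its plug-in probability is correct to $O_P(n^{-1/2}\log n)$, with no restriction on its shape. Likewise, let $\{\ell_z\}$ be any uniformly bounded family of losses, and let $\hat z$ be the decision which a given method takes under $\hat p$. The reported risk $\int\ell_{\hat z}\hat p$ is within the same margin of the actual risk $\int\ell_{\hat z}p$.

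*Sequences of questions.* A user who asks $k$ questions with $|h|\le1$, each depending on the earlier plug-in answers, is a single rule selecting a class of at most $k$ functions. Here $w(\mathcal H)\le\sqrt{2\log2k}$, so all her errors are at most $C\varepsilon\sqrt{\log(k/\alpha)}$. By Corollary 3.1, under a known prior one estimator achieves this for each such user.

*All describable users.* Fix a language for specifying rules, and enumerate the rules by the length of their descriptions. A rule written in $l$ bits has $j\le2^{l+1}$. If it selects one function of unit norm, its error is at most $C\varepsilon\sqrt{l+\log(1/\alpha)}$, however long the description of that function may be.

*Irregular features.* Assume **A3** as well. A rule may select a point and ask for a derivative there, select a projection and ask for the marginal density, or select a region and use the supremum norm on it. Provided the corresponding seminorm is finite on the model, (iii) gives an error within $O_P(\log^2n)$ of the minimax risk for the selected problem.

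*Sharp constants and adaptation.* By (i), the maximal risk of $\hat p$ is at most $(1+\alpha)\bar\rho$. Letting $m/n$ and $\alpha$ tend to zero slowly thus preserves an exact minimax constant when the minimax risk is asymptotic to a constant times a power of $n$. Taking $\alpha=1/n$ preserves the whole risk function of the pilot up to $\bar\rho/n$, and hence its adaptivity, at the cost of a further factor $\sqrt{\log n}$ in (1.1).

*Nonlinear functionals.* Suppose that the functional $\tau$ selected at $q$ satisfies

$$|\tau(p)-\tau(q)-\langle h_q,p-q\rangle|\le\|p-q\|^2,\qquad\|h_q\|\le1 .$$

Applying (ii) to the rule $q\mapsto h_q$ gives a plug-in error of $O_P(n^{-1/2}\log n+\bar\rho)$. The quadratic term cannot be dropped, as the choice $\tau(p)=\|p-q\|^2$ shows.

## 5. Construction of estimates

Theorem 4.1 requires the solution of a very large game. In two special cases there are direct procedures, and they lose only a square root of a logarithm.

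**Example 5.1.** *One deterministic rule.* Let $\mu$ be a probability measure, and let $\Pi$ be the $L_2$ projection on a closed convex set $\mathcal C$ of densities bounded by $B$, with $p\in\mathcal C$. Let $H$ select one function with $|H(q)|\le1$. Let $P_m$ be the empirical distribution of $m$ observations which are independent of a pilot $q_0\in\mathcal C$. For $0<\alpha\le1/2$ put $t=\sqrt{2\log(4Bm/\alpha)/m}$.

At step $i$ compute

$$h_i=H(q_i),\qquad d_i=P_mh_i-\langle h_i,q_i\rangle .$$

If $|d_i|\le2t$ or $i>Bm$, publish $\hat p=q_i$. Otherwise set $q_{i+1}=\Pi(q_i+t\,\mathrm{sign}(d_i)h_i)$.

**Theorem 5.1.** *In this setting, with probability at least $1-\alpha$,*

$$\|\hat p-p\|\le\|q_0-p\|\qquad\text{and}\qquad|\langle H(\hat p),\hat p-p\rangle|\le3t .$$

*Proof.* Condition on $q_0$. Define an ideal path by the same update with $\Delta_i=\langle h_i,p-q_i\rangle$ in place of $d_i$, stopping when $|\Delta_i|\le t$. Each step lowers $\|q_i-p\|^2$ by at least $t^2$. The path thus has at most $2B/t^2\le Bm$ steps and involves at most $2Bm$ functions, none of which depends on the $m$ observations.

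By Hoeffding's inequality, $|d_i-\Delta_i|\le t$ along the whole ideal path with probability at least $1-\alpha$. On this event, $|d_i|>2t$ implies that $|\Delta_i|>t$ and that the signs agree. The procedure therefore follows the ideal path and stops no later than its end, at a point where $|\Delta_i|\le3t$. ∎

The update is the familiar one of Hardt and Rothblum (2010) and Hébert-Johnson et al. (2018). No noise has to be added here, since the procedure stops before it acts on a doubtful sign.

**Example 5.2.** *The white noise model with a prior.* Let $Y\sim N(\vartheta,I/n)$ in $\mathbb R^D$, where $\vartheta$ has any prior with finite covariance $A_0$. For $0<\delta<1$ put

$$\lambda=\frac4n\log\Big(2+\frac{n\operatorname{tr}A_0}{\delta}\Big).$$

We build a record of noisy measurements. Let $A_t$ be the covariance of $\vartheta$ given the first $t$ of them, and let $M_0=0$. Matrix norms are operator norms.

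Stop if $\|A_t\|\le\lambda$. Otherwise let $u$ be a leading unit eigenvector of $A_t$ and put $M_{t+1}=M_t+uu^T$. Give up if $\|M_{t+1}\|>n\lambda$. Otherwise record $\xi\sim N(u^T\vartheta,\lambda)$, with new independent noise, and continue.

**Theorem 5.2.** *This procedure can be carried out using only $Y$ and independent randomization. With probability at least $1-\delta$ under the prior, it stops with $\operatorname{Cov}(\vartheta\mid\text{record})\preceq\lambda I$.*

On that event, the posterior mean given the record has conditional mean squared error at most $\lambda$ for any unit linear functional selected from it. Eldan (2020) and El Alaoui and Montanari (2022) use Gaussian measurements to bound the *expected* posterior covariance. Selection requires a bound on the realized one.

*Proof.* Put $Q_t=nI-M_t/\lambda$. Suppose that we hold a vector $V_t$ whose law, given $\vartheta$ and the record, is $N(Q_t\vartheta,Q_t)$. We start with $V_0=nY$. As long as we have not given up, $Q_{t+1}\succeq0$. If $V\sim N(Q_{t+1}\vartheta,Q_{t+1})$ and $\xi\sim N(u^T\vartheta,\lambda)$ are independent, then $V+\xi u/\lambda$ is sufficient for $\vartheta$ and has the law of $V_t$. We can therefore draw $(V_{t+1},\xi)$ from its conditional law given $V_t$ without knowing $\vartheta$. Since $\operatorname{tr}M_t=t$, the procedure ends after finitely many steps.

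To bound the probability of giving up, run the measurements without that provision. Let $x\lambda$, $x>1$, be the leading eigenvalue of $A_t$, and let $E_t$ be expectation given the record. Comparison with the best linear predictor gives

$$E_tA_{t+1}\preceq A':=A_t-\lambda\frac{x^2}{1+x}\,uu^T .$$

Since $(1+x)^2/(1+2x)\ge4/3$, we have, with $c=\log(4/3)$,

$$c\,uu^T+\log(I+A'/\lambda)\preceq\log(I+A_t/\lambda).$$

By Lieb (1973), $A\mapsto\operatorname{tr}\exp(M+\log A)$ is concave on positive definite matrices for each symmetric $M$. It is also increasing. As in Tropp (2011), Jensen's inequality then shows that

$$\Phi_t=\operatorname{tr}\exp\{cM_t+\log(I+A_t/\lambda)\}-D$$

is a supermartingale. The exponent dominates $cM_t\succeq0$, so $\Phi_t\ge e^{c\|M_t\|}-1\ge0$. Also $\Phi_0=\operatorname{tr}A_0/\lambda\le n\operatorname{tr}A_0$. Since $4c>1$, the maximal inequality gives

$$P\big(\sup_t\|M_t\|>n\lambda\big)\le\frac{n\operatorname{tr}A_0}{e^{cn\lambda}-1}\le\delta. \qquad∎$$
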